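# Does it pay to stay linear? Matching the optimal linear AUC in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the Area Under the ROC Curve (AUC) over linear scores is NP-hard, and the known exact algorithms are exponential in the dimension $d$. We ask whether the test performance of an exact optimizer can be reached without paying this price.

We prove that it can, for every log-concave feature distribution and arbitrary labels. Suppose that the class proportions are bounded away from $0$ and the best linear AUC is bounded away from $1/2$. Our algorithm, AUC-match, runs in time polynomial in both $d$ and $1/\epsilon$. It returns either a linear score within $\epsilon$ of the best one, or a nonlinear score that is strictly better than every linear score.

The second option is necessary: finding a near-optimal *linear* score remains NP-hard in this setting, even when the optimal AUC is close to $1$. The result also separates AUC from accuracy, for which no efficient statistical query algorithm gives the corresponding guarantee, even with Gaussian features.

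## 1 Introduction

The AUC (Hanley and McNeil 1982) measures how often a score places a positive example above a negative one. Its empirical version is discontinuous, so most training methods optimize a convex substitute (Joachims 2005; Ying, Wen, and Lyu 2016).

Zhou and Skiena (2023) asked how much this substitution loses. To find out, they built an exact linear optimizer, AUC-opt. It takes $\mathcal O((n_+n_-)^{d-1}\log(n_+n_-))$ time on $n_+$ positive and $n_-$ negative examples, and they proved that the problem is NP-complete when $d$ is part of the input. In two and three dimensions, its gains over the best standard classifiers were mostly insignificant on test data. In high dimension that experiment cannot be run. This leaves open whether exact optimization achieves a test AUC that no efficient method can reach.

For accuracy, there is strong evidence that exact optimization has such an advantage. Even with Gaussian features, coming within $\epsilon$ of the best halfspace has statistical query complexity $d^{\Omega(1/\epsilon^2)}$, whatever the form of the output (Diakonikolas et al. 2021b). We show that AUC behaves differently. Our main contributions are:

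- **A polynomial-time algorithm.** Let OPT be the best test AUC of a linear score, and fix $\gamma>0$. Suppose each class has probability at least $\gamma$ and $\mathrm{OPT}\ge 1/2+\gamma$. For any unknown log-concave feature distribution, AUC-match reaches $\mathrm{OPT}-\epsilon$ in time $\mathcal O_\gamma(d^{K(\gamma)}\epsilon^{-\mathcal O(1)})$. No model of the labels is assumed. The same holds for subexponential features perturbed by Gaussian noise (Theorems 2 and 3).
- **Hardness of staying linear.** Under the same assumptions, the problem is NP-hard if the output must be linear, even when $\mathrm{OPT}\ge 0.999$ (Theorem 1).
- **A separation from accuracy.** For accuracy, a promise that the best halfspace is good does not make the problem any easier (Proposition 1).

The algorithm rests on a dichotomy. Suppose we know the optimal direction $w^\star$ to within $\beta$. With piecewise polynomials of *constant* degree, we can fit a model $f$ of the labels that reproduces the AUC of $w^\star$ up to a small multiple of $\beta^2$. If the level sets of $f$ are at distance of order $\beta$ from halfspaces with normal $w^\star$, then ranking by $f$ gains order $\beta^2$ and beats $w^\star$. Otherwise the level sets reveal $w^\star$ to within a fraction of $\beta$, and we repeat.

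### 1.1 Related Work

**AUC optimization.** Gao and Zhou (2015) study which pairwise surrogates are consistent when all measurable scores are allowed. Ghanbari and Scheinberg (2018) optimize a closed form for the linear AUC that holds for normally distributed classes. Neither gives a guarantee against the best linear score under arbitrary labels.

**Bipartite ranking.** Clémençon, Lugosi, and Vayatis (2008) give the statistical theory of exact empirical optimization, including the regret identity (2) below. Kotłowski, Dembczyński, and Hüllermeier (2011) and Agarwal (2014) bound ranking regret by surrogate regret. Both regrets are measured against the Bayes score, so these bounds need not vanish for a misspecified linear model.

**Computational complexity results.** Munteanu, Omlor, and Phillips (2026) give conditional lower bounds for linear classification in fixed dimension. Under distributional assumptions, the standard route to additive error $\epsilon$ is polynomial regression (Kalai et al. 2008). It has been sharpened (Pesenti, Slot, and Wiedmer 2026) and made to output halfspaces (Diakonikolas et al. 2021a; Tikhonov and Vasilyan 2026). In all these results the exponent of $d$ grows as $\epsilon\to0$.

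Localization runs in polynomial time but loses a constant factor in the error (Awasthi, Balcan, and Long 2017); see Zheng (2026) for affine halfspaces. The method closest to ours is that of Daniely (2015). He combines regression with localization to obtain a factor $1+\rho$, with an exponent that grows as $\rho\to0$. Our result loses no such factor, and we know of no earlier polynomial-time guarantee of this kind for AUC.

Two of our subroutines are adapted from earlier work. Lemma 2 is the calibrated multiaccuracy construction of Gopalan et al. (2023), which builds on Trevisan, Tulsiani, and Vadhan (2009) and Hébert-Johnson et al. (2018). Lemma 4 is one step of the method of Awasthi, Balcan, and Long. The idea that leaving a nonconvex class earns a quadratic gain appears in statistical aggregation (Audibert 2007). The new steps are the local approximation in Lemma 3 and the dichotomy in Lemma 5.

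### 1.2 Paper outline and notations

Section 2 sets up the problem, §3 proves hardness, and §4 gives the algorithm. Section 5 compares AUC with accuracy. The proofs of Lemmas 3 and 4 are in the supplementary section at the end.

An example is a pair $(X,Y)\in\mathbb R^d\times\{0,1\}$ with $d\ge2$, and $(X',Y')$ is an independent copy. The law $\mu$ of $X$ has a density, and we call $\mu$ log-concave if this density is. We put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $p=\mathbb P(Y=1)$. A unit vector $w$ also denotes the score $x\mapsto w^\top x$, and $F_w$ is the distribution function of $w^\top X$. We write $\mathbb E[U;B]$ for $\mathbb E[U\mathbf 1_B]$ and $\Phi$ for the standard normal distribution function.

Constants $c,C$ never depend on $d$, $\epsilon$ or the scale $\beta$. Running times count samples and arithmetic operations. The hardness result concerns Turing machines that read polynomially many bits of each sample.

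## 2 Preliminaries

**Definition 1 (AUC).** For a score $s:\mathbb R^d\to\mathbb R$, $\mathrm{AUC}(s)$ is the probability that $s(X)>s(X')$ given $Y=1$ and $Y'=0$, with ties counted as $1/2$. Let $\mathrm{OPT}=\max_{\|w\|=1}\mathrm{AUC}(w)$, attained at $w^\star$.

**Problem 1 (Agnostic linear AUC optimization).** Fix $\gamma\in(0,1/2)$. We are given $\epsilon\in(0,1)$ and independent examples, with the promise
$$\gamma\le p\le1-\gamma,\qquad \mathrm{OPT}\ge\tfrac12+\gamma .$$
With probability at least $2/3$, output an efficiently computable score $s$ with $\mathrm{AUC}(s)\ge\mathrm{OPT}-\epsilon$. An algorithm is *proper* if $s$ is always linear.

Define the centered rank of a point under $s$, and its correlation with a bounded function $g$, by
$$r_s(x)=\tfrac12\mathbb E\,\mathrm{sign}(s(x)-s(X')),\qquad A_g(s)=\mathbb E[g(X)r_s(X)].$$
Thus $|r_s|\le1/2$ and $r_w(x)=F_w(w^\top x)-1/2$. Exchanging $X$ and $X'$ gives
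$$A_g(s)=\tfrac14\mathbb E\big[(g(X)-g(X'))\,\mathrm{sign}(s(X)-s(X'))\big].$$
It follows that
$$\mathrm{AUC}(s)=\frac12+\frac{A_\eta(s)}{p(1-p)}\tag{1}$$
and
$$R_g(w):=A_g(g)-A_g(w)=\mathbb E\big[(g(X)-g(X'))_+\,;\ w^\top X<w^\top X'\big]\ge0 .\tag{2}$$

The algorithm uses only the following properties of $\mu$. We verify them for log-concave features in §4.3.

**Definition 2 (Regular features).** Let $L\ge1$ and $\lambda:(0,1/2]\to(0,1]$. We call $\mu$ *$(L,\lambda)$-regular* if the following hold for all orthonormal $u,u'$.

- **(R1)** The density of $(u^\top X,u'^\top X)$ at $(z,\xi)$ is at most $Le^{-(|z|+|\xi|)/L}$.
- **(R2)** The density of $u^\top X$ has total variation at most $L$.
- **(R3)** If $F_u(t)\in[q,1-q]$, the density in (R1) is at least $\lambda(q)$ on some disc of radius $\lambda(q)$ centered on the line $z=t$.

For a unit vector $w$, a vector $\|v\|\le1$ and an interval $I$, integrating (R1) in a plane containing $w$ and $v$ gives
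$$\mathbb E\big[e^{|v^\top X|/(2L)};\ w^\top X\in I\big]\le4L^2|I| .\tag{3}$$
For unit vectors with $\|w-w'\|\le\beta$, we also have
$$\sup_t|F_w(t)-F_{w'}(t)|\le C\beta,\qquad \mathbb E|r_w(X)-r_{w'}(X)|\le C\beta .\tag{4}$$
To see this, put $v=(w'-w)/\beta$. If $t$ separates the two scores and $|w^\top X-t|\in[j\beta,(j+1)\beta)$, then $|v^\top X|\ge j$. By (3) this event has probability at most $8L^2\beta e^{-j/(2L)}$, and we sum over $j\ge0$. The second bound follows from the first because $F_w$ is $C$-Lipschitz.

## 3 NP-hardness of proper optimization

We first show that log-concave features and a high optimal AUC do not make the best linear score easy to find. The reduction is from the following problem on the sphere.

**Lemma 1 (Motzkin and Straus 1965; Nesterov 2003).** Take a graph with clique number $\omega\ge2$, and introduce one variable for each vertex and each edge. The cubic form $\Psi(\xi)=\sum_{\{i,j\}\in E}\xi_i\xi_j\xi_{ij}$ satisfies
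$$\max_{\|\xi\|=1}\Psi(\xi)=\sqrt{\tfrac2{27}\left(1-\tfrac1\omega\right)}.$$

If there are $m$ variables, the values for different $\omega$ are $\Omega(m^{-2})$ apart. So maximizing $\Psi$ to within $\mathcal O(m^{-3})$ is NP-hard.

**Theorem 1 (NP-hardness).** Fix $a\in(1/2,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no proper algorithm reaches $\mathrm{OPT}-\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$ on all instances with log-concave features, $p=1/2$ and $\mathrm{OPT}\ge a$.

*Proof.* Let $X=(Z,\Xi)$, where $Z$ is uniform on $[-1,1]$ and $\Xi\sim N(0,I_m)$ is independent of $Z$. This law is log-concave. Write unit vectors as $w=(\cos\theta,\,v\sin\theta)$ with $\theta\in[0,\pi]$ and $\|v\|=1$.

*Step 1: labels that force a tilt.* Choose a rational $\tau\in(0,1)$ with $(1-\tau)^2>a$. Let $g(z)$ be the indicator of $(-1,-1+\tau)\cup(0,1-\tau)$. With labels $g(Z)$, the classes are balanced and the score $Z$ has AUC $(1-\tau)^2$.

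The function $V(\theta)=A_g(w)$ is continuous and depends on neither $v$ nor $m$. Put $D(h)=\int_{-1}^{1-h}(g(z+h)-g(z))\,dz$, so that $D(h)=-h$ for $0<h<\tau$. Conditioning on $Z-Z'$ gives, as $\theta\to0$,
$$V(\theta)-V(0)=-\frac14\int_0^2D(h)\,\Phi\Big(\frac{-h}{\sqrt2\tan\theta}\Big)dh=\frac{\theta^2}8+o(\theta^2).$$
Also $V(\pi)=-V(0)<V(0)$. Hence there are constants $c_1,\theta_0>0$ such that $V(\theta)\le\max V-c_1$ outside $\Theta=[\theta_0,\pi-\theta_0]$.

*Step 2: encoding the graph in the tilt.* Let $M=m^4$, let clip denote truncation to $[-1,1]$, and set
$$\eta(z,\xi)=(1-\rho)g(z)+\frac\rho2\Big(1-\mathrm{clip}\big(\Psi(\xi)/M\big)\Big).$$
Here $0<\rho\le\min(c_1,1/2)$ is a rational constant, small enough that the score $Z$ still has AUC at least $a$. Since $\Psi$ is odd, $p=1/2$. Examples can be generated in polynomial time, to polynomially many bits and with exponentially small error.

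For $\theta\in\Theta$, the density $\varphi_\theta$ of $w^\top X$ is smooth. Each monomial of $\Psi$ has three distinct variables, so three Gaussian integrations by parts give
$$\mathbb E[\Psi(\Xi)r_w(X)]=\Psi(v)\sin^3\theta\int\varphi_\theta''\varphi_\theta=-b(\theta)\Psi(v),\qquad b(\theta)=\sin^3\theta\int(\varphi_\theta')^2 .$$
The function $b$ is continuous, positive and independent of $m$, so $b\ge c_2>0$ on $\Theta$. Truncating $\Psi$ at $\pm M$ changes the expectation by at most $\mathbb E\Psi^2/M\le m^{-3}$. Therefore, for $\theta\in\Theta$,
$$A_\eta(w)=(1-\rho)V(\theta)+\frac{\rho}{2M}\big(b(\theta)\Psi(v)+e(w)\big),\qquad|e(w)|\le m^{-3}.\tag{5}$$

*Step 3: decoding.* Let $\epsilon=m^{-7}$ and suppose $\mathrm{AUC}(w)\ge\mathrm{OPT}-\epsilon$. At every unit vector, $A_\eta$ is within $\rho/8$ of $(1-\rho)V$, because $\mathbb E|r_w|=1/4$. So $\theta\in\Theta$ once $m$ is large. Now keep $\theta$ and replace $v$ by a maximizer of $\Psi$ in (5). Near-optimality of $w$ gives
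$$c_2\big(\max\Psi-\Psi(v)\big)\le2m^{-3}+\frac{M\epsilon}{2\rho}=\mathcal O(m^{-3}).$$
By Lemma 1, $\Psi(v)$ determines the clique number. ∎

## 4 Proposed methods

We start with a method whose exponent depends on $\epsilon$, and then remove this dependence. In §4.1 and §4.2, $\mu$ is $(L,\lambda)$-regular.

### 4.1 A one-shot method

The procedure Fit builds a model $f$ of the labels. Its residual is nearly uncorrelated with a given list of functions and with the ranks of $f$ itself.

**Lemma 2 (Fit).** Let $\mathcal F$ be a finite set of efficiently computable functions $h$ with $\mathbb Eh^2\le1$, and let $\alpha\in(0,1)$. In time $\mathrm{poly}(d,|\mathcal F|,1/\alpha)$ one can construct $f:\mathbb R^d\to[0,1]$ such that, with probability at least $1/2$,
$$|\mathbb E[(Y-f(X))h(X)]|\le\alpha\quad\text{for all }h\in\mathcal F\cup\{r_f\}.$$

*Proof.* Start from $f\equiv1/2$ and repeat the following at most $4/\alpha^2+1$ times.

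1. From a fresh sample, form the empirical version $\hat r$ of $r_f$, with $\sup|\hat r-r_f|\le\alpha/4$.
2. From another sample, estimate $\mathbb E[(Y-f)h]$ to within $\alpha/4$ for every $h\in\mathcal F\cup\{\hat r\}$.
3. If all estimates are at most $\alpha/2$ in absolute value, stop. Otherwise take a violating $h$, add $\pm\alpha h/4$ to $f$ with the sign of its estimate, and truncate to $[0,1]$.

By the Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities, polynomially many samples make all estimates accurate with probability at least $1/2$. In that event each update lowers $\mathbb E(Y-f)^2$ by at least $\alpha^2/8-\alpha^2/16=\alpha^2/16$. The initial value is $1/4$, so the loop stops in time, and the stopping rule gives the claim. Each new value $f(x)$ is computed from $x$ and the previous value, so $f$ is efficiently computable. ∎

Suppose that a linear combination $Q$ of functions in $\mathcal F$ has coefficients of $\ell_1$-norm at most $W$, where $W\ge1$, and satisfies $\mathbb E|r_{w^\star}-Q|\le e$. Run Fit with $\alpha=e/W$. When it succeeds,
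$$|A_\eta(w^\star)-A_f(w^\star)|\le2e,\qquad A_\eta(f)\ge A_f(f)-e .\tag{6}$$
Together with (2), this yields
$$A_\eta(f)-A_\eta(w^\star)\ \ge\ R_f(w^\star)-3e .\tag{7}$$

One way to proceed is to drop the nonnegative term $R_f(w^\star)$ and use polynomials of high enough degree that $e=\mathcal O(\epsilon)$. This solves Problem 1, but the degree, and hence the exponent of $d$, grows as $\epsilon\to0$.

### 4.2 AUC-match

We keep the term $R_f(w^\star)$ and use it to absorb the approximation error. Given a unit vector $w$ and $\beta\in(0,2]$, cut $\mathbb R^d$ into the strips
$$I_j=\{x:\ j\beta\le w^\top x<(j+1)\beta\}.$$
On $I_j$, let $x_0=w^\top x/\beta-j\in[0,1)$. Let $\mathcal F_k(w,\beta)$ consist of the functions
$$c\,\mathbf 1_{I_j}(x)\,x_0^{a_0}x_1^{a_1}\cdots x_d^{a_d},\qquad a_0+\dots+a_d\le k,\quad|j|\le C/\beta^2 .$$
The constant $C$ is fixed in Lemma 3. By (R1) and Hölder's inequality, we can choose $c=c(k,L)$ so that all these functions have second moment at most $1$.

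**Lemma 3 (Local approximation).** For every $\delta>0$ there are $k$ and $C$, depending only on $\delta$ and $L$, with the following property. If $\|w-w^\star\|\le\beta\le2$, some linear combination $Q$ of functions in $\mathcal F_k(w,\beta)$ satisfies
$$\mathbb E|r_{w^\star}-Q|\le\delta\beta^2 .$$
Its coefficients have $\ell_1$-norm at most $W_\beta:=Cd^k/\beta^2$, and $W_\beta\ge1$.

The error is quadratic in $\beta$, while the degree does not depend on $\beta$. The next lemma improves $w$ when we are given a set close to a halfspace with normal $w^\star$.

**Lemma 4 (Refine).** For all $q,\kappa\in(0,1/2]$ there are $\sigma\in(0,1]$, depending only on $q,\kappa,L,\lambda$, and a $\mathrm{poly}(d,1/\beta)$-time procedure $\mathrm{Refine}(w,\beta,S)$ with the following property. Let $\|w-w^\star\|\le\beta\le2$. Let $S$ be a set, given by a membership test, such that some halfspace $H=\{x:w^{\star\top}x>t^\star\}$ satisfies
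$$\mu(H)=\mu(S)\in[q,1-q],\qquad\mu(S\triangle H)\le\sigma\beta .$$
Then, with probability at least $1/2$, Refine returns a unit vector $w'$ with $\|w'-w^\star\|\le\kappa\beta$.

We now fix the parameters. Put
$$\Gamma=\gamma^2/2,\qquad q=\Gamma/2,\qquad\kappa=\Gamma/4 .$$
By (1) and the promise, $A_\eta(w^\star)\ge\Gamma$. Take $\sigma$ from Lemma 4, set $\delta=\Gamma\sigma^2/16$, and take $k$ from Lemma 3. None of these depends on $d$ or $\epsilon$.

By (1) and (4), there is a constant $c_0\in(0,1]$ such that $\|w-w^\star\|\le c_0\epsilon$ implies $\mathrm{AUC}(w)\ge\mathrm{OPT}-\epsilon/2$. Let $N$ be the least integer with $2\kappa^N\le c_0\epsilon$, and put $\Delta=\delta(2\kappa^N)^2<\epsilon$.

> **Algorithm 1: AUC-match**
>
> 1. Perform $\lceil3\kappa^{-N}\rceil$ independent runs. Each run starts from $w=e_1$ and $\beta=2$, executes $N$ rounds, and stores its final $w$. A round has three steps:
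>    - Compute and store $f=\mathrm{Fit}(\mathcal F_k(w,\beta),\ \delta\beta^2/W_\beta)$.
>    - Draw a level $\ell$ uniformly from $[0,1]$.
>    - Set $w\leftarrow\mathrm{Refine}(w,\beta,\{f>\ell\})$ and then $\beta\leftarrow\kappa\beta$.
> 2. On fresh examples, estimate the AUC of every stored score to within $\Delta/8$. Let $\hat f$ be the stored model, and $\hat w$ the stored vector, with the highest estimate.
> 3. Return $\hat f$ if its estimate exceeds that of $\hat w$ by at least $3\epsilon/4$. Otherwise return $\hat w$.

The following lemma is the core of the analysis.

**Lemma 5 (Dichotomy).** Suppose a round starts with $\|w-w^\star\|\le\beta$. With probability at least $\kappa$, its model $f$ and its new vector $w'$ satisfy
$$A_\eta(f)\ge A_\eta(w^\star)+\delta\beta^2\qquad\text{or}\qquad\|w'-w^\star\|\le\kappa\beta .$$

*Proof.* Fit succeeds with probability at least $1/2$. Fix an $f$ for which it succeeds and the first alternative fails. By Lemma 3, (6) and (7) hold with $e=\delta\beta^2$. Hence
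$$R_f(w^\star)<4\delta\beta^2,\qquad A_f(f)\ge A_f(w^\star)\ge\Gamma-8\delta\ge\Gamma/2 .\tag{8}$$

For a level $\ell$, put $S_\ell=\{f>\ell\}$, $m_\ell=\mu(S_\ell)$ and
$$e_\ell=\mathbb P\big(X\in S_\ell,\ X'\notin S_\ell,\ w^{\star\top}X<w^{\star\top}X'\big).$$
Since $(f(x)-f(x'))_+=\int_0^1\mathbf 1[x\in S_\ell,\,x'\notin S_\ell]\,d\ell$, we have
$$A_f(f)=\frac12\int_0^1m_\ell(1-m_\ell)\,d\ell,\qquad R_f(w^\star)=\int_0^1e_\ell\,d\ell .$$

Let $G$ be the set of levels with $m_\ell\in[q,1-q]$. The first identity and (8) give $\Gamma\le q+|G|/4$, so $|G|\ge2\Gamma$. By the second identity and (8), the levels with $e_\ell>4\delta\beta^2/\Gamma$ have measure at most $\Gamma$. So, with probability at least $\Gamma$, the random level lies in $G$ and has $e_\ell\le4\delta\beta^2/\Gamma$.

For such a level, choose $H=\{w^{\star\top}x>t^\star\}$ with $\mu(H)=m_\ell$. The sets $S_\ell\setminus H$ and $H\setminus S_\ell$ have equal mass, and $w^\star$ ranks every point of the first below every point of the second. Therefore
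$$\Big(\frac{\mu(S_\ell\triangle H)}2\Big)^2\le e_\ell,\qquad\text{so}\qquad\mu(S_\ell\triangle H)\le4\beta\sqrt{\delta/\Gamma}=\sigma\beta .$$
Lemma 4 now gives the second alternative with probability at least $1/2$. The overall probability is at least $\frac12\cdot\Gamma\cdot\frac12=\kappa$. ∎

**Theorem 2 (Matching the optimal linear AUC).** Let $\mu$ be $(L,\lambda)$-regular, and let the labels be arbitrary subject to the promise of Problem 1. With probability at least $0.9$, AUC-match returns either

1. a linear score with AUC at least $\mathrm{OPT}-\epsilon$, or
2. a score with AUC strictly greater than $\mathrm{OPT}$.

Its running time, and the time to evaluate its output, are at most $Cd^K\epsilon^{-K_0}$. Here $C$ and $K$ depend only on $\gamma,L,\lambda$, and $K_0$ is an absolute constant.

*Proof.* Every run starts with $\|w-w^\star\|\le2$. Apply Lemma 5 to successive rounds until its first alternative occurs or the run ends. With probability at least $\kappa^N$, the run stores either

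- (a) a model with AUC at least $\mathrm{OPT}+\Delta$, or
- (b) a vector within $2\kappa^N$ of $w^\star$, whose AUC is therefore at least $\mathrm{OPT}-\epsilon/2$.

Some run does so except with probability $e^{-3}<0.05$. By Hoeffding's inequality for independent positive–negative pairs, polynomially many examples make all estimates in Step 2 accurate except with probability $0.05$.

In case (a), $\mathrm{AUC}(\hat f)\ge\mathrm{OPT}+3\Delta/4$, so $\hat f$ is a valid output. If $\hat w$ is returned instead, then
$$\mathrm{AUC}(\hat w)\ge\mathrm{AUC}(\hat f)-3\epsilon/4-\Delta/4\ge\mathrm{OPT}-\epsilon.$$
In case (b), the estimate for $\hat w$ is at least $\mathrm{OPT}-\epsilon/2-\Delta/8$, so $\hat w$ is a valid output. If $\hat f$ is returned instead, then
$$\mathrm{AUC}(\hat f)\ge\mathrm{OPT}+\epsilon/4-\Delta/4>\mathrm{OPT}.$$

Finally, $\kappa^N\ge c\epsilon$. So there are $\mathcal O(1/\epsilon)$ runs of $\mathcal O(\log(2/\epsilon))$ rounds each, and $\beta\ge c\epsilon$ throughout. Each call to Fit uses at most $Cd^k/\epsilon^2$ functions and has $1/\alpha\le Cd^k/\epsilon^4$. Lemmas 2 and 4 give the time bound. ∎

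### 4.3 Log-concave and smoothed features

**Theorem 3 (Main result).** The conclusion of Theorem 2 holds with probability at least $2/3$ in each of the following cases.

1. The feature distribution is any unknown log-concave distribution, and the features are first whitened using $\mathrm{poly}(d)$ examples. The constants depend only on $\gamma$.
2. The features are $X=X_0+G$, where $G\sim N(0,I_d)$ is independent of $X_0$ and $\mathbb Ee^{|u^\top X_0|/L_0}\le2$ for all unit $u$. The constants depend only on $\gamma$ and $L_0$.

*Proof.* It suffices to check Definition 2.

*Case 1.* An invertible affine change of features preserves log-concavity and OPT. Log-concave laws have bounded standardized fourth moments. So, with probability $0.9$, empirical whitening gives a mean of norm at most $1$ and a covariance between $I/2$ and $2I$.

Each planar marginal is then log-concave, with the same bounds on its mean $o$ and its covariance. Such a density is at least $c$ on the disc of radius $c$ about $o$, and at most $Ce^{-\|x\|/C}$ everywhere, for absolute constants $c,C$ (Lovász and Vempala 2007; Klivans, Long, and Tang 2009). This gives (R1). The one-dimensional marginals have bounded unimodal densities, which gives (R2).

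For (R3), assume by symmetry that $t\ge o_1$. Since the marginal density is bounded, the half-plane $z\ge t+c'q$ has mass at least $q/2$ for an absolute constant $c'$. By (R1), it contains a point $y$ with $\|y\|\le C_q$ at which the density is at least $c_q$. By log-concavity, the density is at least $\min(c,c_q)$ on the convex hull of $y$ and the disc about $o$.

The segment from $o$ to $y$ meets the line $z=t$ at $\vartheta o+(1-\vartheta)y$, where $\vartheta\ge c'q/(C_q+1)$. The disc of radius $\vartheta c$ about this point lies in the hull, which proves (R3).

*Case 2.* A planar marginal has density $\mathbb E\varphi(x-U)$, where $\varphi$ is the planar Gaussian density and $U$ is the projection of $X_0$. We have $\varphi(y)\le Ce^{-\|y\|_1/(2L_0)}$, and $\mathbb Ee^{\|U\|_1/(2L_0)}\le2$ by Cauchy–Schwarz. This gives (R1). Convolution with a probability law does not increase total variation, which gives (R2). At least half the mass of $U$ lies in a fixed disc, so the density is bounded below on every bounded set. The quantiles in (R3) are bounded in terms of $q$, so (R3) follows. ∎

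## 5 Comparison with accuracy

One might suspect that the promise alone makes the problem easy. The next result shows that the same kind of promise does not help for accuracy.

**Proposition 1.** Fix $a\in(1/2,1)$. Suppose that, for standard Gaussian features, a $\mathrm{poly}(d,1/\epsilon)$-time algorithm returns a classifier of any form with error within $\epsilon$ of the best halfspace, whenever that halfspace has accuracy at least $a$ and $p\in[1/3,2/3]$. Then there is such an algorithm, with a randomized classifier as output, that needs neither promise.

*Proof.* Let $(\Xi,Y)$ be any instance with Gaussian features and optimal halfspace error $e^\star$. We may assume $\epsilon$ is small. Some halfspace $v^\top\xi>b$ with $\|v\|=1$ and $|b|\le1/\epsilon$ has error at most $e^\star+\epsilon$.

Add an independent standard Gaussian coordinate $Z$. Choose $t$ with $\mathbb P(|Z|\le t)=1-a$, and put $\theta=t\epsilon/2$ and $\rho=\mathbb P(|Z|\le\theta\epsilon)=\Theta(\epsilon^2)$. Define the new label to be

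- $\mathbf 1[Z>0]$ when $|Z|>t$;
- a fair coin when $\theta\epsilon<|Z|\le t$;
- $Y$ when $|Z|\le\theta\epsilon$.

Both promises now hold. Consider the halfspace $z+\theta(v^\top\xi-b)>0$. In the outer region it errs only if $|v^\top\Xi|\ge1/\epsilon$, which has probability at most $\rho\epsilon$. In the inner region it differs from $v^\top\xi>b$ only if $|v^\top\Xi-b|\le\epsilon$, so its conditional error there is at most $e^\star+2\epsilon$. In the middle region all classifiers have the same error.

Hence a classifier within $\rho\epsilon$ of the best halfspace has conditional error at most $e^\star+4\epsilon$ in the inner region. Evaluating it at a random $Z$ from that region solves the original instance. ∎

This reduction can be carried out with statistical queries. For fixed small $\epsilon$ and large $d$, the problem without a promise needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(1/\epsilon^2)}$ (Diakonikolas et al. 2021b). So in that model Theorem 3 has no counterpart for accuracy.

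**Remark 1 (The exponent must depend on $\gamma$).** The same paper proves the following. Let $g:\mathbb R\to[-1,1]$ be orthogonal, under the Gaussian measure, to all polynomials of degree less than $k$. Then distinguishing $\eta(x)=(1+g(v^\top x))/2$, for an unknown unit vector $v$, from $\eta\equiv1/2$ needs $2^{d^{\Omega(1)}}$ statistical queries or tolerance $d^{-\Omega(k)}$.

Since $\Phi$ is not a polynomial, $L^1$–$L^\infty$ duality provides such a $g$ with positive correlation with $\Phi$. By (1), the first instance then has $\mathrm{OPT}\ge1/2+\gamma_k$ for some $\gamma_k>0$ independent of $d$. In the second instance every score has AUC $1/2$. So for statistical query algorithms, the exponent of $d$ must grow as $\gamma\to0$.

## 6 Conclusion and future work

With log-concave features and under the promise of Problem 1, exact linear AUC optimization offers no test performance beyond the reach of polynomial time. The best linear score is NP-hard to find, but it can be efficiently matched or beaten.

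This is a complexity result, and we report no experiments. The exponent $K$ comes from a qualitative approximation theorem, and we expect it to be far too large for practical use. The optimal dependence of $K$ on the class ratio and on $\mathrm{OPT}-1/2$ is open. It would also be useful to know whether a standard method, such as boosted trees with oblique splits, has a similar guarantee.

## Supplementary Materials

### A The proof of Lemma 3

Put $\|h\|_*=\sup_\zeta|h(\zeta)|e^{-|\zeta|/(2L)}$. We use the classical solution of Bernstein's approximation problem for this weight (see Lubinsky 2007): every continuous $h$ with $h(\zeta)e^{-|\zeta|/(2L)}\to0$ at infinity is a $\|\cdot\|_*$-limit of polynomials.

**Step 1: approximating hinges.** Define
$$U_a(\zeta)=(\zeta-a)_+\ \text{ for }a>0,\qquad U_a(\zeta)=(a-\zeta)_+\ \text{ for }a\le0 .$$
Then $\|U_a\|_*\le Le^{-|a|/(2L)}$. Let $\delta'=\delta/(16L^3)$, and choose a positive integer $M$ with $2L\sum_{i\ge M}e^{-i/(2L)}\le\delta'/2$. Set $P_a=0$ for $|a|\ge M$.

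The map $a\mapsto U_a$ is $1$-Lipschitz in $\|\cdot\|_*$ on each side of $0$. So for $|a|<M$ we can choose polynomials $P_a$ from a finite list, piecewise constantly in $a$, with $\|U_a-P_a\|_*\le\delta'/(4M)$. Let $k\ge1$ bound their degrees. A translate of $\mathbb Z$ has at most $2M$ points in $(-M,M)$. Hence, for every real $a$,
$$\sum_{j\in\mathbb Z}\|U_{a-j}-P_{a-j}\|_*\le\delta' .\tag{9}$$

**Step 2: expanding the rank on each strip.** Write $F=F_{w^\star}$, and let $\psi$ be its right-continuous density. By (R2), $\psi\le L$, and the signed measure $\nu=d\psi$ satisfies $|\nu|(\mathbb R)\le L$. Taylor's formula with integral remainder reads
$$F(j\beta+\beta\zeta)=F(j\beta)+\beta\psi(j\beta)\zeta+\beta\int U_{t/\beta-j}(\zeta)\,\nu(dt).$$
Define
$$Q_j(\zeta)=F(j\beta)-\tfrac12+\beta\psi(j\beta)\zeta+\beta\int P_{t/\beta-j}(\zeta)\,\nu(dt).$$
This is a polynomial of degree at most $k$, with coefficients bounded in terms of $\delta$ and $L$.

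Let $v=(w^\star-w)/\beta$, so $\|v\|\le1$. On $I_j$ we have $w^{\star\top}x=j\beta+\beta\zeta$ with $\zeta=x_0+v^\top x$. Since $|\zeta|\le1+|v^\top x|$, (3) gives $\mathbb E[e^{|\zeta|/(2L)};I_j]\le8L^2\beta$. Therefore
$$\mathbb E\big[|r_{w^\star}-Q_j(\zeta)|;\ I_j\big]\le8L^2\beta^2\int\|U_{t/\beta-j}-P_{t/\beta-j}\|_*\,|\nu|(dt).$$
By (9), the sum of these errors over all $j$ is at most $8L^3\delta'\beta^2=\delta\beta^2/2$.

**Step 3: truncating.** Let $J=C/\beta^2$ and $Q=\sum_{|j|\le J}\mathbf 1_{I_j}\,Q_j(x_0+v^\top x)$. For large $C$, Chebyshev's inequality shows that the omitted strips have mass at most $\delta\beta^2$. Since $|r_{w^\star}|\le1/2$, they add at most $\delta\beta^2/2$ to the error.

The coefficients of $(x_0+v^\top x)^i$ have $\ell_1$-norm at most $(1+\sqrt d)^i$. So the coefficients of $Q$ have $\ell_1$-norm $\mathcal O(d^k/\beta^2)$. Enlarging $C$ completes the proof. ∎

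### B The proof of Lemma 4

Write $\lambda=\lambda(q)$ and $v=(w^\star-w)/\beta$. Constants may depend on $q,\kappa,L,\lambda$, but not on $\sigma$, which is chosen last.

**Step 1: locating the boundary.** By (R1), $|t^\star|\le C_0$ for a constant $C_0$. Using $\mathcal O(\beta^{-2})$ samples, find $t$ such that $|\mathbb P(w^\top X>t)-\mu(S)|\le\beta$, with probability at least $3/4$. By (4),
$$|F_{w^\star}(t)-F_{w^\star}(t^\star)|\le C\beta .$$
Truncate $t$ to $[-C_0,C_0]$, which preserves this bound. By (R3), the density of $w^{\star\top}X$ is at least $\lambda^2$ within distance $\lambda/2$ of $t^\star$. The left side is therefore at least $\lambda^2\min(|t-t^\star|,\lambda/2)\ge c|t-t^\star|$. So $|t-t^\star|\le T_0\beta$ for a constant $T_0$.

For $T\ge T_0+1$, define the bands
$$B=\{|w^\top x-t|\le T\beta\},\qquad B^\star=\{|w^{\star\top}x-t^\star|\le\beta\}.$$
Points of $B^\star\setminus B$ satisfy $|v^\top x|>T-T_0-1$. By (3), we can fix a constant $T$ such that
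$$\mu(B^\star\setminus B)\le8L^2\beta\, e^{-(T-T_0-1)/(2L)}\le\lambda^3\kappa\beta/8 .\tag{10}$$

**Step 2: minimizing a hinge loss in the band.** Let $y(x)=1$ on $S$ and $y(x)=-1$ elsewhere, and put $\tau=\sigma^{1/4}$. Over the convex set $\|u-w\|\le\beta$, $|b-t|\le T\beta$, consider the convex function
$$\Lambda(u,b)=\mathbb E\Big[\Big(1-\frac{y(X)(u^\top X-b)}{\tau\beta}\Big)_+;\ B\Big].$$

The pair $(w^\star,t^\star)$ is feasible, and we bound its loss in two parts.

- Outside $S\triangle H$, the integrand is at most $1$ and vanishes unless $|w^{\star\top}X-t^\star|\le\tau\beta$. This part is at most $C\tau\beta$.
- On $B$, the integrand is at most $(1+2T+|v^\top X|)/\tau$. By Cauchy–Schwarz and (3), the part from $B\cap(S\triangle H)$ is at most $\tau^{-1}\sqrt{\sigma\beta}\sqrt{C\beta}\le C\tau\beta$.

Hence $\min\Lambda\le C\tau\beta$.

On a convex set of diameter $D$, averaged projected stochastic subgradient descent has expected excess loss $\mathcal O(DG/\sqrt n)$ after $n$ steps, where $G^2$ bounds the second moment of the subgradients (Nemirovski et al. 2009). Here $D\le C\beta$ and $G^2\le Cd/(\tau\beta)^2$. By Markov's inequality, $\mathcal O(d/(\tau^4\beta^2))$ steps give a pair with $\Lambda(u,b)\le C\tau\beta$, with probability at least $3/4$. Refine returns $u/\|u\|$, or $w$ if $u=0$.

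Let $H'=\{u^\top x>b\}$. The hinge is at least $1$ on $H'\triangle S$. Using (10) and choosing $\sigma$ small enough,
$$\mu\big((H'\triangle H)\cap B^\star\big)\le C\tau\beta+\sigma\beta+\lambda^3\kappa\beta/8<\lambda^3\kappa\beta/2 .\tag{11}$$

**Step 3: bounding the angle.** Let $\theta$ be the angle between $u$ and $w^\star$, with $\theta=\pi$ if $u=0$. Work in a plane containing both vectors, with coordinates in which $w^\star=(1,0)$ and $u=\|u\|(\cos\theta,\sin\theta)$. Membership in $H$, $H'$ and $B^\star$ depends only on the projection to this plane. Let $o$ be the center of the disc that (R3) provides on the line $z=t^\star$.

Consider the vectors
$$e=\varrho(\sin\phi,-\cos\phi),\qquad 0<\varrho<\lambda,\quad 0<\phi<\min(\theta,\beta).$$
They satisfy $0<w^{\star\top}e\le\beta$ and $u^\top e\le0$. Both points $o\pm e$ lie in $B^\star$, with $o+e\in H$ and $o-e\notin H$. On the other hand, $o+e\in H'$ implies $o-e\in H'$. So at least one of the two points lies in $H'\triangle H$.

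These vectors fill a sector of area $\lambda^2\min(\theta,\beta)/2$, which is disjoint from its reflection. The density is at least $\lambda$ on the disc, so
$$\mu\big((H'\triangle H)\cap B^\star\big)\ge\lambda^3\min(\theta,\beta)/2 .$$
Comparing with (11) gives $\theta<\kappa\beta$. In particular $u\ne0$, and $\big\|u/\|u\|-w^\star\big\|\le\theta<\kappa\beta$. Steps 1 and 2 both succeed with probability at least $1/2$. ∎
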